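\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\SL}{\mathrm{SL}_2(\R)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Subexponential Facet Growth of the Maximal Robust Positively Invariant Set for Every Disturbance-Free Planar Polytopic Linear Difference Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a linear difference inclusion with $s\geq2$ vertex matrices and $m$ linear state constraints, the $k$-th iterate of the recursion for the maximal robust positively invariant set is described by about $ms^k$ inequalities. This article shows that, in the plane and without additive disturbances, $me^{o(k)}$ of them suffice. The result holds for every finite or polytopic family of real $2\times2$ matrices, with no stability, genericity, or separation assumption. The term $o(k)$ depends on the family, but not on the constraints or on a common positive scaling of the matrices. The bound improves to $m\exp(Ck^\theta)$ with $\theta<1$ for symmetric constraints and invertible rational matrices whose determinants are smaller in modulus than the squared joint spectral radius. Elementary examples show that exponential growth returns with disturbances or in dimension three. It also follows that every finite set of invertible real $2\times2$ matrices has a Lyapunov-maximizing measure of zero entropy. Whether the planar growth is always polynomial remains open.
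\end{abstract}

\begin{keyword}
Set invariance \sep linear difference inclusions \sep redundancy removal \sep joint spectral radius \sep entropy
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Background and Related Work}

The maximal robust positively invariant set of a constrained system consists of the initial states from which no admissible trajectory violates the constraints. For linear dynamics it is computed by propagating the constraints backward in time until the new ones are redundant \cite{GT,KG,Pluymers}. Wang and Axehill \cite{WA} treat this computation for general linear difference inclusions. They bound the number of steps and compare three equivalent recursions. With $s\geq2$ matrices, each recursion generates exponentially many inequalities unless redundant ones are removed. Their planar experiments suggest that almost all inequalities are redundant: one description with $5460$ inequalities reduces to $24$. Their operation counts for the reduced recursions depend on the number of inequalities that survive, for which they give no bound below the unreduced count.

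Existing complexity results do not control that number. Bounds on the determination index \cite{OK,WA} limit the number of steps but leave the exponential dependence on it untouched. Ahmadi and Jungers \cite{AJ} show that, even for two matrices of fixed size, no bound on the number of facets of a polytopic Lyapunov function holds for all stable families.

The closest work is that of Wu and He \cite{WH}, who study the dual problem of counting the vertices of the convex hull of a $k$-step reachable set. They say that a family has the \emph{oligo-vertex property} if this count grows polynomially, uniformly in the initial vector. They establish the property for commuting families, for families with at most one matrix of rank above one, and for pairs of $2\times2$ matrices that are binary or share an eigenvector. General planar families are left open. We are not aware of an earlier result that excludes even exponential growth for all of them.

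A related question has been studied in ergodic optimization. Bochi and Rams \cite{BR}, using ideas of Bousch and Mairesse \cite{BM}, prove that the Lyapunov-optimizing measures of a finite set of invertible $2\times2$ matrices have zero entropy if the set is dominated and satisfies a nonoverlapping condition. See \cite{Mohammadpour} for a variant under injectivity assumptions. Such conditions allow a switching sequence to be recovered from an invariant direction. Without them, different products may coincide or nearly coincide. For algebraic data, near-coincidences can be controlled by exponential separation, as in \cite{Hochman}. For real data, distinct products can be superexponentially close \cite{Baker,BK}.

\subsection{Scope and Main Contributions}

The main contribution, Theorem~\ref{thm:main}, excludes exponential growth for every finite set of real $2\times2$ matrices. For each $k$ there is a list of $e^{o(k)}$ switching sequences that maximizes every function $y^\top A_wx$ of the matrix product $A_w$. In the absence of disturbances, these lists describe the iterates of the invariant-set recursion for all polyhedral constraint sets and all positive scalings of the family at once. They also bound the vertex count of Wu and He. For invertible matrices, they yield a Lyapunov-maximizing measure of zero entropy without domination or nonoverlapping.

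The proof makes use of near-coincidences instead of excluding them. Exponential growth would produce many pairs of optimal products with equal determinants whose quotient is close to the identity. Optimality forces the ratio of the two off-diagonal entries of such a quotient to be almost independent of the pair and of its length. The logarithms of these ratios therefore converge to a stationary random variable. On the other hand, the dynamics makes this variable drift to infinity, which is impossible.

The second contribution, Theorem~\ref{thm:rational}, is a stretched-exponential bound for rational matrices under a determinant condition and symmetric constraints. Two elementary examples show that neither the restriction to the plane nor the absence of disturbances can be dropped.

The results do not settle the oligo-vertex property in the plane. Theorem~\ref{thm:main} gives no explicit rate, and none of the upper bounds is claimed to be uniform over matrix families.

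\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:consequences} gives its consequences and the bound for rational data. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes. Three longer proofs are deferred to the Appendix.

\section{Preliminaries and Linear Difference Inclusions}
\label{sec:prelim}

\subsection{Notation and Preliminaries}

Let $\A=\{A_1,\ldots,A_s\}$ be a finite set of square matrices. For a word $w=w_1\cdots w_k$ over $\{1,\ldots,s\}$, write $|w|=k$ and $A_w=A_{w_k}\cdots A_{w_1}$. The empty word gives the identity $I$. Norms are Euclidean. Put
\[
 \rho_k:=\max_{|w|=k}\|A_w\|,\qquad \rho:=\lim_{k\to\infty}\rho_k^{1/k}.
\]
Thus $\rho$ is the joint spectral radius, and $\rho_k\geq\rho^k$. A product of at most $k$ factors from a fixed finite set of real numbers takes polynomially many values. In particular, $\det A_w$ takes at most $(k+1)^s$ values on words of length $k$.

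Let $\sigma$ be the shift on $\{1,\ldots,s\}^{\Z}$, and write $\omega[i,j):=\omega_i\cdots\omega_{j-1}$. We use the variational principle for entropy and the theorems of Poincar\'e, Birkhoff, and Shannon--McMillan--Breiman in their standard forms \cite{Walters}.

We also use the Oseledets theorem \cite{Viana}. For invertible $2\times2$ matrices and an ergodic shift-invariant probability measure $\mu$, it provides Lyapunov exponents $\chi_1\geq\chi_2$ with
\[
 \chi_1=\lim_{k\to\infty}\tfrac1k\log\|A_{\omega[0,k)}\|\quad\text{a.s.},
 \qquad
 \chi_1+\chi_2=\int\log|\det A_{\omega_0}|\,d\mu .
\]
If $\chi_1>\chi_2$, there are almost surely two distinct lines $E_1(\omega)$ and $E_2(\omega)$ with $A_{\omega_0}E_i(\omega)=E_i(\sigma\omega)$. The trajectory of a nonzero vector in $E_i(\omega)$ has norm $e^{\chi_ik+o(|k|)}$ at time $k$ as $k\to\pm\infty$. The line $E_1$ depends only on $(\omega_j)_{j<0}$, and $E_2$ only on $(\omega_j)_{j\geq0}$. Here and in the proofs, lines and boundaries of half-planes pass through the origin.

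\subsection{Linear Difference Inclusion}

Following \cite{WA}, consider
\begin{equation}
\label{eq:ldi}
 x^+\in\{Ax+d:A\in\A,\ d\in\mc W\},\qquad x\in\mc X,
\end{equation}
where $\mc X=\{x\in\R^n:c_i^\top x\leq b_i,\ i=1,\ldots,m\}$. The set iteration is
\[
 \mc X_0=\mc X,\qquad
 \mc X_{k+1}=\{x\in\mc X:Ax+\mc W\subseteq\mc X_k\ \text{for all }A\in\A\}.
\]
The maximal robust positively invariant set is $\mc M=\bigcap_k\mc X_k$. If $\mc M=\mc X_k$ for some $k$, the least such $k$ is the determination index $k^\star$. Replacing $\A$ by the polytopic family $\conv\A$ does not change the iterates \cite{WA}, so it suffices to treat finite families. In the disturbance-free case $\mc W=\{0\}$,
\begin{equation}
\label{eq:iterate}
 \mc X_k=\Bigl\{x:\max_{|w|=j}c_i^\top A_wx\leq b_i,\quad i=1,\ldots,m,\ j=0,\ldots,k\Bigr\}.
\end{equation}

\section{The Facet Growth of the Maximal Robust Positively Invariant Set}
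\label{sec:main}

\subsection{Definition and Main Result}

\begin{definition}
A set $\mc L$ of words of length $k$ is \emph{sufficient} if
\[
 \max_{w\in\mc L}y^\top A_wx=\max_{|w|=k}y^\top A_wx\qquad\text{for all }x,y .
\]
The least size of a sufficient set is denoted by $N_k(\A)$.
\end{definition}

\begin{theorem}
\label{thm:main}
Every finite set $\A$ of real $2\times2$ matrices satisfies
\[
 \lim_{k\to\infty}\frac1k\log N_k(\A)=0 .
\]
\end{theorem}

\begin{corollary}
\label{cor:facets}
Let $\A$ be a finite set of real $2\times2$ matrices, let $\mc W=\{0\}$, and put $\Phi(k):=\sum_{j=0}^kN_j(\A)$. Then $\Phi(k)=e^{o(k)}$. For every $\gamma>0$ and every polyhedron $\mc X$ given by $m$ inequalities, the iterate $\mc X_k$ of the family $\gamma\A$ or $\gamma\conv\A$ is described by at most $m\Phi(k)$ inequalities. In particular, a finitely determined $\mc M$ is described by at most $m\Phi(k^\star)$ inequalities.
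\end{corollary}

\begin{proof}
A sufficient set for $\A$ is sufficient for $\gamma\A$. Apply \eqref{eq:iterate} and Theorem~\ref{thm:main}.
\end{proof}

For one stable family and one compact $\mc X$ with the origin in its interior, the iteration simply stops. The content of Corollary~\ref{cor:facets} is that a single subexponential function works however large $k^\star$ is made by changing $\mc X$ or $\gamma$. Scaling by $\gamma$ is how the determination index is varied in the experiments of \cite{WA}.

\subsection{Active Words}

Singular matrices are treated in the last step of Section~\ref{subsec:end}. Until then, all $A_i$ are invertible $2\times2$ matrices.

\begin{definition}
A word $w$ is \emph{active} if it is lexicographically first among the words of its length with the same product, and there are nonzero $x,y$ such that
\[
 y^\top A_wx>y^\top A_vx\qquad\text{whenever }|v|=|w|\text{ and }A_v\neq A_w .
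\]
The pair $(x,y)$ is said to \emph{expose} $w$. The number of active words of length $k$ is denoted by $V_k$.
\end{definition}

\begin{lemma}
\label{lem:active}
Active words have the following properties.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Every factor (contiguous subword) of an active word is active. Hence $V_{k+l}\leq V_kV_l$.
\item The active words of length $k$ form a sufficient set.
\item Given $x\neq0$, at most two active words of length $k$ share the same values of $A_wx$ and $\det A_w$. The same holds with $A_w^\top x$ in place of $A_wx$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(x,y)$ exposes $w^-vw^+$, then $(A_{w^-}x,A_{w^+}^\top y)$ exposes $v$, by invertibility. Lexicographic minimality also passes to $v$. This proves (i). For a dense set of pairs $(x,y)$, distinct products give distinct values of $y^\top A_wx$, so (ii) follows by continuity. For (iii), the matrices with a prescribed nonzero image of $x$ and a prescribed determinant form a one-dimensional affine space. Of three distinct collinear matrices, the middle one is not the strict maximizer of a linear function.
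\end{proof}

\begin{lemma}
\label{lem:cases}
At least one of the following holds.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $V_k$ is bounded by a polynomial in $k$.
\item There are $c,C>0$ and $k_0$ such that, for all $k\geq k_0$ and all unit vectors $x,y$,
\[
 c\rho^k\leq\max_{|w|=k}y^\top A_wx\leq C\rho^k .
\]
\item For some $r\geq1$ and in some basis, all products of length $r$ have nonnegative entries.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:cases}.
\end{proof}

\subsection{Passage to an Invariant Measure}
\label{subsec:measure}

The limit $h_0:=\lim k^{-1}\log V_k$ exists by Lemma~\ref{lem:active}(i). Assume, for a contradiction, that $h_0>0$. Then case (a) is excluded. In case (c), change the basis and replace $\A$ by its products of length $r$. This replaces $V_k$ by $V_{rk}$. We may therefore assume that $\A$ satisfies (b) or consists of nonnegative matrices.

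Let $\Omega$ be the set of two-sided sequences all of whose factors are active. Its topological entropy is $h_0$. Indeed, $h_0$ is clearly an upper bound. Conversely, $\Omega$ is the decreasing intersection of the shifts of finite type defined by the active words of length $l$. Each of these has entropy at least $h_0$, and entropy is continuous along decreasing sequences of subshifts. By the variational principle, $\Omega$ carries an ergodic measure $\mu$ with entropy $h>0$.

A \emph{splitting} is an ordered pair $z$ of distinct lines. Let $\pi_z$ be the projection onto the first line along the second, and put $\langle g\rangle_z:=\tr(\pi_zg)$. Invertible matrices act on splittings, and
\begin{equation}
\label{eq:conj}
 \langle AgA^{-1}\rangle_{Az}=\langle g\rangle_z .
\end{equation}
Given a sign $\varepsilon\in\{1,-1\}$, call a word $w$ \emph{optimal at $z$} if
\begin{equation}
\label{eq:optimal}
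 \varepsilon\langle A_w^{-1}A_v\rangle_z\leq\varepsilon\qquad\text{for all }v\text{ with }|v|=|w| .
\end{equation}

\begin{proposition}
\label{prop:measure}
Under the above assumptions, the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $\chi_1>\chi_2$, so that $z(\omega):=(E_1(\omega),E_2(\omega))$ is defined almost surely.
\item The laws of $E_1$ and $E_2$ have no atoms.
\item There is a sign $\varepsilon$ such that, almost surely, $\omega[i,j)$ is optimal at $z(\sigma^i\omega)$ for all $i<j$.
\item Almost surely, $z$ is a Borel function of $E_1$ alone, and also of $E_2$ alone.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:measure}.
\end{proof}

Statement (iv) adapts the cross-ratio argument of \cite{BM,BR}. It says that $z$ is determined both by the past and by the future. Under a nonoverlapping condition this would already contradict $h>0$. The next three subsections reach a contradiction without one.

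Fix $\varepsilon$ as in (iii), and let $\nu$ be the law of $z(\omega)$. Let $\lambda$ be the average of three probability measures on the set of lines: the law of $E_1$, the law of $E_2$, and normalized angular measure. It has no atoms.

\subsection{Rigidity of Tangent Matrices}

\begin{definition}
A matrix $g\in\SL\setminus\{I\}$ is \emph{$\delta$-tangent} at a splitting $z$ if
\begin{equation}
\label{eq:tangent}
 \varepsilon\langle g\rangle_z\leq\varepsilon,\qquad
 \varepsilon\langle g^{-1}\rangle_z\leq\varepsilon,
\end{equation}
and, for every nonzero $x$ on either line of $z$, the set of lines meeting the segment $[x,gx]$ has $\lambda$-measure at most $\delta$.
\end{definition}

Let $\xi,\zeta$ be unit vectors spanning the two lines of $z$. In the basis $(\xi,\zeta)$, write
\begin{equation}
\label{eq:entries}
 g=\begin{bmatrix}r&Q\\ P&r'\end{bmatrix},
 \qquad\text{so that}\quad \langle g\rangle_z=r,\quad\langle g^{-1}\rangle_z=r' .
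\end{equation}
Define $\kappa(g,z):=\log|Q/P|$ if $PQ\neq0$, and $\kappa(g,z):=0$ otherwise. If $PQ\neq0$, then for every invertible $A$,
\begin{equation}
\label{eq:drift}
 \kappa(AgA^{-1},Az)=\kappa(g,z)+2\log\frac{\|A\xi\|}{\|A\zeta\|}.
\end{equation}
Let $\mc N(z)$ be the set of splittings spanned by $(\xi+u\zeta,\ v\xi+\zeta)$ with $|u|,|v|\leq1/2$. The next lemma shows that two matrices that are tangent on a common set of substantial measure have almost the same value of $\kappa$.

\begin{lemma}
\label{lem:rigid}
For every splitting $z$ there is $\vartheta(z)>0$ with the following property. Let $K\geq4$ be an integer, and let $0<\delta\leq\vartheta(z)/K$. Suppose that $g$ and $\tilde g$ are $\delta$-tangent at $z$ and at every point of a Borel set $S\subseteq\mc N(z)$ with $\nu(S)>24K\delta$. Then the off-diagonal entries of both matrices in \eqref{eq:entries} are nonzero, and
\[
 |\kappa(g,z)-\kappa(\tilde g,z)|\leq 8/K .
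\]
\end{lemma}

\begin{proof}
\emph{Estimates at $z$.} The matrix $g$ turns each of $\xi$ and $\zeta$ through an angle of at most $3\pi\delta$. For small $\delta$ this gives $r,r'>0$, $|P|\leq C_z\delta r$, and $|Q|\leq C_z\delta r'$, where $C_z$ depends only on $z$. By \eqref{eq:tangent}, $r$ and $r'$ lie on the same side of $1$. Both therefore lie between $1$ and $rr'=1+PQ$. For sufficiently small $\vartheta(z)$, it follows that
\begin{equation}
\label{eq:small}
 |P|,|Q|\leq\frac1{10K},\qquad |r-1|,|r'-1|\leq|PQ| .
\end{equation}
Put $\tau=(r+r')/2$ and $t=(r-r')/2$. Then $|1-\tau|\leq|PQ|$ and $|t|\leq|PQ|$.

\emph{Estimates on $S$.} At $z'\in S$ with coordinates $(u,v)$, direct computation gives
\[
 \langle g^{\pm1}\rangle_{z'}=\tau\pm t',\qquad
 t'=\frac{t(1+uv)+Qu-Pv}{1-uv}.
\]
Condition \eqref{eq:tangent} at $z'$ implies $|t'|\leq|1-\tau|\leq|PQ|$. Hence
\begin{equation}
\label{eq:line}
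 |Qu-Pv|\leq(1-uv)|PQ|+(1+uv)|PQ|=2|PQ| .
\end{equation}

We claim that the points of $S$ with $|u|\leq K|P|$ have $\nu$-measure at most $12K\delta$. If $P=0$, this follows from the absence of atoms. Otherwise, $g$ moves the first line of such a point from the coordinate $u$ to
\[
 u+\frac{P-2tu-Qu^2}{r+Qu}.
\]
By \eqref{eq:small}, the denominator is positive, and the displacement has the sign of $P$ and modulus at least $|P|/2$. The interval of length $|P|/2$ that starts at $u$ in this direction thus has $\lambda$-measure at most $\delta$. Divide $[-K|P|,K|P|]$ into $4K$ intervals of length $|P|/2$. Within each, the $u$-coordinates of points of $S$ are covered by a nested union of intervals of $\lambda$-measure at most $\delta$. Since the law of $E_1$ is at most $3\lambda$, the claim follows.

\emph{Comparison.} The same estimates hold for $\tilde g$, with entries $\tilde P,\tilde Q$. Since $\nu(S)>24K\delta$, some point of $S$ has $|u|>K\max\{|P|,|\tilde P|\}$ and $v\neq0$. If $PQ=0$, then \eqref{eq:line} at this point forces $P=Q=0$, and \eqref{eq:small} gives $g=I$, which is excluded. Dividing \eqref{eq:line} by $|Qu|$ now yields
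\[
 \Bigl|1-\frac{Pv}{Qu}\Bigr|\leq\frac2K,
 \qquad\text{so}\qquad
 \bigl|\kappa(g,z)-\log|v/u|\bigr|\leq\frac4K .
\]
The same point serves for $\tilde g$, and the result follows.
\end{proof}

\subsection{Construction of Tangent Matrices}

Put $\beta:=h/200$. Let $T_k$ be the set of words of length $k$ with $\mu$-probability at least $e^{-(h+\beta)k}$. These words are active, and $|T_k|\leq e^{(h+\beta)k}$.

Let $\Gamma_k$ be the event that $\omega[-k,0)\in T_k$ and that the conditional probabilities of this word given $(\omega_j)_{j<-k}$ and given $(\omega_j)_{j\geq0}$ are both at most $e^{-(h-\beta)k}$. The negative logarithm of each conditional probability is a Birkhoff sum of an integrable function with mean $h$. Together with the Shannon--McMillan--Breiman theorem, this shows that almost surely $\Gamma_k$ holds for all large $k$.

By Proposition~\ref{prop:measure}(iv), $z(\sigma^{-k}\omega)$ is determined by $(\omega_j)_{j<-k}$, and $z(\omega)$ by $(\omega_j)_{j\geq0}$. Conditioning therefore gives, for every word $w$, every Borel set $S$ of splittings, and $i\in\{-k,0\}$,
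\begin{equation}
\label{eq:domination}
 \mu\{\omega\in\Gamma_k:\ \omega[-k,0)=w,\ z(\sigma^i\omega)\in S\}\leq e^{-(h-\beta)k}\nu(S).
\end{equation}

We next divide $T_k$ into classes of words that act almost identically on directions. Let $\bar\lambda$ be the average of $\lambda$ and its images under $A_1,\ldots,A_s$. Choose $\lceil e^{12\beta k}\rceil$ \emph{coarse} lines that divide the set of lines into arcs of equal $\bar\lambda$-measure, and likewise $\lceil e^{15\beta k}\rceil$ \emph{fine} lines. Two words of $T_k$ are in the same \emph{class} if they give the same value of $\det A_w$ and the same sign, possibly zero, of $\det(A_wa,b)$ whenever $a$ spans a fine line and $b$ a coarse line. Since $N$ linear forms on $\R^4$ have $O(N^4)$ sign patterns, there are at most $e^{109\beta k}$ classes for large $k$. Denote the class of $w$ by $\mc C(w)$.

If $w=\omega[-k,0)\in T_k$, a \emph{$k$-partner} of $\omega$ is a word $w'\in\mc C(w)\setminus\{w\}$ that is optimal at $z(\sigma^{-k}\omega)$.

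\begin{lemma}
\label{lem:partners}
Almost surely, the following hold for all large $k$, with $w=\omega[-k,0)$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item There are more than $e^{-3\beta k}|\mc C(w)|$ $k$-partners.
\item For every $k$-partner $w'$ and every $A\in\A\cup\{I\}$, the matrix $A^{-1}(A_{w'}A_w^{-1})A$ is $(s+1)e^{-12\beta k}$-tangent at $A^{-1}z(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $w\in T_k$, let $S_w$ be the set of splittings at which $w$ is optimal and at most $1+e^{-3\beta k}|\mc C(w)|$ words of $\mc C(w)$ are optimal. Summing class by class gives
\[
 \sum_{w\in T_k}\nu(S_w)\leq e^{109\beta k}+e^{-3\beta k}|T_k| .
\]
By Proposition~\ref{prop:measure}(iii) and \eqref{eq:domination} with $i=-k$, the probability that $\Gamma_k$ holds and (i) fails is at most $e^{(110\beta-h)k}+e^{-\beta k}$. This is summable, so the Borel--Cantelli lemma applies.

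(ii) Put $g=A_{w'}A_w^{-1}$. Then $\det g=1$, and $g\neq I$ because $w$ and $w'$ are distinct active words. With $z^-=z(\sigma^{-k}\omega)$, equation \eqref{eq:conj} gives
\[
 \langle g\rangle_{z(\omega)}=\langle A_w^{-1}A_{w'}\rangle_{z^-},\qquad
 \langle g^{-1}\rangle_{z(\omega)}=\langle A_{w'}^{-1}A_w\rangle_{z^-}.
\]
Both words are optimal at $z^-$. Hence \eqref{eq:tangent} holds, and it persists under conjugation.

Call a closed fine arc \emph{exceptional for $w$} if its image under $A_w$ contains a coarse line. The exceptional arcs have total $\bar\lambda$-measure $O(e^{-3\beta k})$. By \eqref{eq:domination}, the probability that $\Gamma_k$ holds and a line of $z^-$ lies in an exceptional arc is $O(e^{-\beta k})$. Almost surely, this happens for only finitely many $k$.

For the other $k$, let $x$ span a line of $z^-$, and let $b$ span a coarse line. The function $\det(A_w\,\cdot\,,b)$ has one strict sign on the two generators of a fine sector containing $x$. So does $\det(A_{w'}\,\cdot\,,b)$, with the same sign. The segment $[A_wx,A_{w'}x]=[A_wx,gA_wx]$ therefore meets no coarse line. The set $J$ of lines meeting it lies in one coarse arc, and
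\[
 \lambda(A^{-1}J)\leq(s+1)\bar\lambda(J)\leq(s+1)e^{-12\beta k}
 \qquad\text{for }A\in\A\cup\{I\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:end}

Let $f_k(\omega)$ be the lower median of the numbers $\kappa(A_{w'}A_w^{-1},z(\omega))$, where $w=\omega[-k,0)$ and $w'$ ranges over the $k$-partners of $\omega$. Almost surely, it is defined for all large $k$. Put
\[
 \varphi(\omega):=2\log\frac{\|A_{\omega_0}\xi\|}{\|A_{\omega_0}\zeta\|},
\]
where $\xi\in E_1(\omega)$ and $\zeta\in E_2(\omega)$ are unit vectors.

\emph{Step 1: comparison of consecutive lengths.} We show that, for $j\in\{0,1\}$, almost surely and for all large $k$,
\begin{equation}
\label{eq:compare}
 |f_{k+1}(\sigma^j\omega)-j\varphi(\omega)-f_k(\omega)|\leq 8/k^2 .
\end{equation}

Choose a countable Borel partition of the space of splittings such that the cell $\mc P(z)$ containing $z$ always lies in $\mc N(z)$. This is possible because every splitting has a neighborhood $O$ with $O\subseteq\mc N(z)$ for all $z\in O$. Almost surely, $\nu(\mc P(z(\omega)))>0$.

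Fix $j$. For $w\in T_k$ and a letter $a$, let $\tilde w=aw$ if $j=0$ and $\tilde w=wa$ if $j=1$. When $\tilde w\in T_{k+1}$, associate with each pair $(w',w'')\in\mc C(w)\times\mc C(\tilde w)$ the matrices
\[
 g=A_{w'}A_w^{-1},\qquad \tilde g=A_a^{-j}\bigl(A_{w''}A_{\tilde w}^{-1}\bigr)A_a^{j}.
\]
Let $S$ be the set of splittings at which both are $e^{-11\beta k}$-tangent. Call the pair \emph{thin at $z$} if
\[
 z\in S\qquad\text{and}\qquad \nu(S\cap\mc P(z))<e^{-10\beta k}\nu(\mc P(z)).
\]
Summing over the cells shows that a given pair is thin on a set of $\nu$-measure at most $e^{-10\beta k}$. Let $F(w,a,z)$ be the fraction of pairs that are thin at $z$, with $F=0$ if $\tilde w\notin T_{k+1}$. Then $\int F(w,a,z)\,d\nu(z)\leq e^{-10\beta k}$.

Now take $w=\omega[-k,0)$, $\tilde w=\omega[j-k-1,j)$, and $z=z(\omega)$. Apply \eqref{eq:domination} with $i=0$ and sum over $w$ and $a$. This gives
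\[
 \int_{\Gamma_k}F\,d\mu\leq s\,|T_k|\,e^{-(h-\beta)k}e^{-10\beta k}\leq s\,e^{-8\beta k}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $F\leq e^{-7\beta k}$ for all large $k$.

Call $(w',w'')$ a partner pair if $w'$ is a $k$-partner of $\omega$ and $w''$ is a $(k+1)$-partner of $\sigma^j\omega$. By Lemma~\ref{lem:partners}(i), partner pairs make up a fraction at least $e^{-6\beta k-3\beta}$ of all pairs. For large $k$, more than three quarters of them are therefore not thin at $z$.

Consider a partner pair that is not thin. Lemma~\ref{lem:partners}(ii) gives $z\in S$, so $\nu(S\cap\mc P(z))\geq e^{-10\beta k}\nu(\mc P(z))$. Lemma~\ref{lem:rigid} applies to $S\cap\mc P(z)$ with $K=k^2$ and $\delta=e^{-11\beta k}$ once $k$ exceeds a threshold that depends only on $z$. With \eqref{eq:drift}, it yields
\[
 \bigl|\kappa\bigl(A_{w''}A_{\tilde w}^{-1},z(\sigma^j\omega)\bigr)-j\varphi(\omega)
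 -\kappa\bigl(A_{w'}A_w^{-1},z(\omega)\bigr)\bigr|\leq8/k^2 .
\]
For at least one quarter of the partner pairs, the first value of $\kappa$ is at least its median and the second is at most its median. One of these pairs is not thin. The same holds with the two inequalities reversed. This proves \eqref{eq:compare}.

\emph{Step 2: the contradiction.} By \eqref{eq:compare} with $j=0$, the functions $f_k$ converge almost surely to a finite measurable function $f$. With $j=1$, we obtain $f(\sigma\omega)=f(\omega)+\varphi(\omega)$. Hence
\[
 f(\sigma^k\omega)=f(\omega)+2(\chi_1-\chi_2)k+o(k)\longrightarrow\infty\qquad\text{a.s.}
\]
This contradicts the Poincar\'e recurrence theorem. Thus $V_k=e^{o(k)}$ for every invertible family, and Lemma~\ref{lem:active}(ii) proves the theorem for such families.

\emph{Step 3: singular matrices.} For a general family, let $V_k$ refer to its invertible members, with $V_0=1$. Write each singular member as $A_i=p_iq_i^\top$. A word containing a singular letter has the form $w^-vw^+$, where $w^\pm$ contain only invertible letters and $v$ begins and ends with singular letters $i$ and $i'$. Then $A_v$ is a scalar multiple of $p_{i'}q_i^\top$.

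Fix $i$, $i'$, and the three lengths. Without decreasing $y^\top A_{w^-vw^+}x$, we can replace $v$ by one of two words for which the scalar is extreme. By Lemma~\ref{lem:active}(ii), we can then replace $w^-$ and $w^+$ in turn by active words. Therefore
\[
 N_k(\A)\leq V_k+2s^2\sum_{l+l'<k}V_lV_{l'}=e^{o(k)} .
\]
This completes the proof. \hfill$\square$

\section{Consequences and a Rate for Rational Data}
\label{sec:consequences}

\subsection{Algorithmic and Ergodic Consequences}

The standard and self-restricted iterations of \cite{WA} form the $s$ preimages of every inequality of $\mc X_k$ and append the inequalities of $\mc X$ or $\mc X_k$, respectively. The direct incremental implementation enumerates all words of the current length.

\begin{corollary}
Fix a finite set $\A$ of real $2\times2$ matrices.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $\mc W=\{0\}$ and all redundant inequalities are removed at each step, the standard and self-restricted iterations generate at most $me^{o(k)}$ inequalities in their first $k$ steps, uniformly in $\mc X$ and in the scaling $\gamma>0$.
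\item The polygon $\conv\{A_wx:|w|=k\}$ has at most $e^{o(k)}$ vertices, uniformly in $x$.
\item If the matrices are invertible, there is an ergodic shift-invariant measure with zero entropy and $\chi_1=\log\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
An irredundant description of a nonempty planar polyhedron has one inequality per facet if the interior is nonempty, and at most four otherwise. Thus (i) follows from Corollary~\ref{cor:facets}. For (ii), restricting $w$ to a sufficient set does not change the support function of the polygon.

For (iii), Lemma~\ref{lem:active}(ii) gives an active word of each length $k$ with $\|A_w\|=\rho_k\geq\rho^k$. The periodic measures defined by these words accumulate at an invariant measure carried by $\Omega$. By submultiplicativity, the integral of $\log\|A_{\omega[0,l)}\|$ against this measure is at least $l\log\rho$ for every $l$. Almost every ergodic component therefore has $\chi_1=\log\rho$. Its entropy is zero because $V_k=e^{o(k)}$.
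\end{proof}

The direct incremental implementation generates $ms^k$ inequalities for words of length $k$, whether or not the iterates are reduced. For $s\geq2$, statement (i) thus gives an exponential gap between the implementations for every disturbance-free planar family. By (ii), the exact switching algorithm of \cite{WH} stores subexponentially many points for every fixed planar family.

\subsection{Rational Matrix Families}

Distinct products of rational matrices cannot be more than exponentially close. This allows a finite combinatorial argument, which gives a rate.

\begin{theorem}
\label{thm:rational}
Let $\A$ be a finite set of rational $2\times2$ matrices with $0<|\det A_i|<\rho^2$ for all $i$, and let $\mc W=\{0\}$. There are $C>0$ and $\theta<1$, depending only on $\A$, with the following property. For every $\gamma>0$, every $k\geq1$, and every polyhedron $\mc X=-\mc X$ given by $m$ inequalities, the iterate $\mc X_k$ of $\gamma\A$ is described by at most $m\exp(Ck^\theta)$ inequalities.
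\end{theorem}

\begin{proof}
See Appendix~\ref{app:rational}.
\end{proof}

The inequality $|\det A_i|\leq\rho^2$ always holds, so the upper bound on the determinants excludes only the case of equality.

\section{Sharpness of the Assumptions}
\label{sec:examples}

The following examples rest on the classical fact that a parabola is mapped to itself by a two-parameter group of affine maps. Let
\[
 A(a):=\begin{bmatrix}a&0\\2a^2&a^2\end{bmatrix},\qquad
 \A:=\{A(1/2),A(3/4)\}.
\]
This triangular family has joint spectral radius $3/4$ and is uniformly exponentially stable.

\begin{proposition}
In each of the following cases, $\mc X_k$ has exactly $2^{k+1}-1$ facets for every $k$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item The family is $\A$, with $\mc W=[-1,1]^2$ and $\mc X=\{x\in\R^2:10x_1-x_2\leq36\}$.
\item The family consists of the two matrices $\frac12\left[\begin{smallmatrix}A&d\\0&1\end{smallmatrix}\right]$ with $A\in\A$ and $d=(1,-1)^\top$, with $\mc W=\{0\}$ and $\mc X=\{x\in\R^3:10x_1-x_2\leq36x_3\}$.
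\end{enumerate}
\end{proposition}

\begin{proof}
Put $y_t=(2t-2,-1)^\top$ and $H_t=\{x:y_t^\top x\leq t^2\}$, so that $\mc X=H_6$ in (i). For $t\geq1$, the maximum of $y_t^\top x$ over $[-1,1]^2$ is $y_t^\top d=2t-1$. With $t'=(t-1)/a$, we have
\[
 A(a)^\top y_t=a^2y_{t'},\qquad t^2-(2t-1)=a^2t'^2 .
\]
The robust preimage of $H_t$ under $A(a)$ is therefore $H_{t'}$. Thus $\mc X_k$ is the intersection of the sets $H_t$ over all $t$ obtained from $6$ by at most $k$ applications of the maps $t\mapsto2(t-1)$ and $t\mapsto\frac43(t-1)$.

Both maps strictly increase every $t>4$. If $t$ has positive $2$-adic valuation, its two images have valuations $1$ and $2$, respectively. The last map applied can thus be read off from the result, and all $2^{k+1}-1$ values are distinct. The point $x=(u,u^2-2u)^\top$ satisfies $y_t^\top x=t^2-(t-u)^2$. Taking $u=t$ makes one inequality tight and all others strict, which proves (i).

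In (ii), the same computation gives the inequalities $(2t-2)x_1-x_2\leq t^2x_3$, and they are irredundant on the section $x_3=1$.
\end{proof}

For any given $k$, these facets persist if $\mc X$ is intersected with a sufficiently large box.

\begin{remark}
In the setting of Corollary~\ref{cor:facets}, the degree of a polynomial bound would have to grow with $s$. Take $s$ rotations whose angles, together with $2\pi$, are linearly independent over $\mathbb Q$, and let $\mc X=\{x:x_1\leq1\}$. Then $\mc X_k$ has $\binom{k+s}{s}$ facets, all tangent to the unit circle.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For every finite or polytopic family of real $2\times2$ matrices without additive disturbances, redundancy removal reduces the growth of the invariant-set iteration from exponential to subexponential, uniformly over polyhedral constraints and positive scalings. Exponential growth can occur with disturbances or with a third state. Under the assumptions of Theorem~\ref{thm:rational}, the growth is at most stretched exponential.

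Two questions remain open: whether each planar family admits a polynomial bound, which would give the oligo-vertex property of \cite{WH}, and whether a subexponential bound can be chosen to depend only on the number of matrices.

\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}
\setcounter{subsection}{0}
\renewcommand\theequation{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of Lemma~\ref{lem:cases}}
\label{app:cases}

Suppose first that, for some $l$, we have $\max_{|w|=l}y^\top A_wx>0$ for all unit vectors $x,y$. By compactness, this maximum is at least some $c_0>0$. Placing suitable words of length $l$ before and after a product of norm $\rho_k$ gives
\[
 \max_{|w|=k+2l}y^\top A_wx\geq c_0^2\rho_k\geq c_0^2\rho^k .
\]
Placing one between two products of maximal norm gives $\rho_{k+l+k'}\geq c_0\rho_k\rho_{k'}$. Hence $\rho_{j(k+l)}\geq(c_0\rho_k)^j$ for all $j$, and so $c_0\rho_k\leq\rho^{k+l}$. This is (b).

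Otherwise, for each $k$ there are unit vectors $x_k,y_k$ with $y_k^\top A_wx_k\leq0$ whenever $|w|=k$. Let $H$ be the set of nonzero $x$ such that, for every $j$, the set $\{A_wx:|w|=j\}$ lies in a closed half-plane. Every limit point of $(x_k)$ belongs to $H$: a normal for the $j$-th half-plane is a limit point of the normalized vectors $(A_1^{k-j})^\top y_k$. The set $H$ is closed in $\R^2\setminus\{0\}$ and invariant under positive scaling and under each $A_i$. Fix $x\in H$.

\emph{Some nonempty product has real eigenvalues.} Its square $B$ has positive eigenvalues. Let $r$ be the length of $B$. The normalized vectors $B^ix$ converge to an eigenvector $u\in H$. The convex cones generated by $\{A_wu:|w|=ri\}$ increase with $i$. The closure of their union lies in a closed half-plane and is invariant under all products of length $r$. If it is a pointed sector with nonempty interior, then (c) holds.

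If not, it is a ray, a line, or a half-plane, and the products of length $r$ have a common eigenvector $x'$. For $|w|=rk$, the vector $A_wx'$ then takes polynomially many values. Lemma~\ref{lem:active}(i) and (iii) give (a).

\emph{No nonempty product has real eigenvalues.} After a change of basis and a common positive scaling, $A_1$ is a rotation $R$ of infinite order. Let $D_j$ be the convex cone generated by $\{R^{-j}A_wx:|w|=j\}$. These cones increase, and the closure $D$ of their union lies in a closed half-plane.

For $G=R^{-1}A_i$, we have $R^{-j}GR^jD_j\subseteq D_{j+1}$. The powers of $R$ accumulate at every rotation, so $G$ maps every rotated copy of $D$ into itself. If $D$ is pointed, every ray is the intersection of two such copies. If $D$ is a line or a half-plane, every line is the boundary of one. In either case $G$ preserves all lines and is scalar. All $A_i$ are then proportional, and $V_k\leq2$. \hfill$\square$

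\subsection{Proof of Proposition~\ref{prop:measure}}
\label{app:measure}

\emph{(i)} In case (b), active words of length $k\geq k_0$ have products of norm at least $c\rho^k$. Thus $\chi_1=\log\rho$. If $\chi_1=\chi_2$, every letter of positive probability has $|\det A_i|=\rho^2$. The corresponding matrices $A_i/\rho$ have determinant $\pm1$ and generate a bounded semigroup. Its closure is a compact group, hence conjugate to a subgroup of $\mathrm O(2)$. Finitely generated subgroups of $\mathrm O(2)$ have polynomial growth. Since distinct active words of equal length have distinct products, this contradicts $h>0$.

In the nonnegative case, suppose that $A_w$ has a zero entry. Invertible nonnegative matrices preserve strict positivity, so some coordinate vector stays on the coordinate axes throughout $w$. Its image is a coordinate vector multiplied by a product of $|w|$ entries of the $A_i$. By Lemma~\ref{lem:active}(iii), there are only polynomially many such active words. Since $h>0$, some word of positive probability has a strictly positive product.

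Birkhoff's contraction coefficient
\[
 \tau_{\mathrm B}\begin{bmatrix}a&b\\c&d\end{bmatrix}
 =\frac{|\sqrt{ad}-\sqrt{bc}|}{\sqrt{ad}+\sqrt{bc}}
\]
is submultiplicative, at most $1$, and less than $1$ for positive matrices \cite{Seneta}. It therefore decays exponentially along almost every sequence. As $|\det A|\leq4\tau_{\mathrm B}(A)\|A\|^2$, we obtain $\chi_1>\chi_2$.

This decay has a further consequence, which is needed in (iii). The nested cones spanned by the rows of $A_{\omega[0,k)}$ shrink to a ray in the open quadrant, spanned by a vector $n(\omega)$. If $n(\omega)^\top x\neq0$, both entries of $A_{\omega[0,k)}x$ eventually have the sign of $n(\omega)^\top x$. Such a vector grows at the rate $\chi_1$, so $E_2(\omega)=n(\omega)^\perp$. Likewise, the cones spanned by the columns of $A_{\omega[-k,0)}$ shrink to a ray of $E_1(\omega)$.

\emph{(ii)} Suppose that $B=\{\omega:E_i(\omega)=\R x\}$ has positive measure. If $\omega$ and $\sigma^k\omega$ lie in $B$, the visits to $B$ cut $w=\omega[0,k)$ into blocks whose products have $x$ as an eigenvector. Fix $\delta>0$. By the ergodic theorem there is $l$ such that, almost surely for large $k$, the blocks longer than $l$ have total length at most $\delta k$.

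The eigenvalues of the short blocks have polynomially many possible products. The list of long blocks can be encoded by at most $\delta k$ letters with end markers, which leaves $O((2s)^{\delta k})$ possibilities. By Lemma~\ref{lem:active}(iii), the number of such words $w$ is at most $(2s)^{\delta k}$ times a polynomial. For infinitely many $k$, their total probability is at least $\mu(B)^2/2$. The Shannon--McMillan--Breiman theorem gives $h\leq\delta\log(2s)$. Since $\delta$ is arbitrary, this is a contradiction.

\emph{(iii)} For $\omega\in\Omega$, take a pair exposing $\omega[-k,k)$, transport it to time $0$, normalize it, and pass to a limit as $k\to\infty$. This gives nonzero vectors with $x_{j+1}=A_{\omega_j}x_j$ and $y_j=A_{\omega_j}^\top y_{j+1}$ such that
\begin{equation}
\label{eq:calibrated}
 y_j^\top A_vx_i\leq y_j^\top x_j=y_0^\top x_0\qquad\text{for all }i<j,\ |v|=j-i .
\end{equation}
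We claim that, almost surely, $x_0\in E_1(\omega)$ and $y_0\perp E_2(\omega)$. Both $\|x_{-k}\|$ and $\|y_k\|$ are at least $e^{-\chi_1k-o(k)}$. If $x_0\notin E_1$, the first is at least $e^{-\chi_2k-o(k)}$. If $y_0\not\perp E_2$, the same is true of the second. In case (b), \eqref{eq:calibrated} implies $y_0^\top x_0\geq ce^{2\chi_1k}\|x_{-k}\|\|y_k\|$, and the claim follows.

In the nonnegative case, (ii) shows that almost surely there are sequences $\omega',\omega''$ for which $n(\omega')$ and $n(\omega'')$ lie strictly on opposite sides of $n(\omega)$. Hence two words of equal length send a unit vector of $E_2(\omega)$ into the open positive and the open negative quadrant, respectively. By countability, one pair of words $v_+,v_-$ does this on a set of positive measure, with all entries bounded away from zero. By (ii) and the statement about columns, there is also a word $v$ such that the entries of $A_v^\top y_0$ are nonzero and have the same sign.

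Suppose that $x_0\notin E_1(\omega)$. The angle between $x_{-k}$ and $E_2(\sigma^{-k}\omega)$ then tends to zero. For infinitely many $k$, the sequence $\sigma^{-k}\omega$ lies in the above set of positive measure. For such $k$, apply to $x_{-k}$ the appropriate one of $v_\pm$, then a product of maximal norm, and then $v$, with total length $k$. Since the middle product is nonnegative, \eqref{eq:calibrated} gives
\[
 y_0^\top x_0\geq c'\rho^k\|x_{-k}\|\geq e^{(\chi_1-\chi_2)k-o(k)},
\]
where $c'>0$ does not depend on $k$. This is impossible. Transposing the matrices and reversing time proves $y_0\perp E_2(\omega)$.

It follows that $y_0^\top x_0\neq0$ and $\pi_{z(\sigma^i\omega)}=x_iy_i^\top/(y_0^\top x_0)$. Thus \eqref{eq:calibrated} is \eqref{eq:optimal} with $\varepsilon$ equal to the sign of $y_0^\top x_0$. The set of sequences for which a given sign works for all $i<j$ is shift-invariant. By ergodicity, one sign works almost surely.

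\emph{(iv)} Write $\pi_{z(\sigma^k\omega)}=\xi_k\eta_k^\top$, using a measurable choice of unit vector in $E_1$. Define $\alpha_k$ by $A_{\omega[0,k)}\xi_0=\alpha_k\xi_k$. Since $\chi_1>\chi_2$,
\[
 A_{\omega[0,k)}=\alpha_k\bigl(\xi_k\eta_0^\top+o(1)\bigr),\qquad
 \eta_0^\top A_{\omega[0,k)}^{-1}=\alpha_k^{-1}\eta_k^\top .
\]
Let primes refer to an independent sequence $\omega'$, and put $q_k=\alpha_k'/\alpha_k$. Apply Poincar\'e recurrence to the two-point extension of $\sigma\times\sigma$ that records the sign of $q_k$. Almost surely, there is a subsequence along which $q_k>0$ and $(\xi_k,\eta_k,\xi_k',\eta_k')$ converges to its initial value. Along this subsequence, (iii) applied to each word against the other gives
\[
 \varepsilon q_k(R+o(1))\leq\varepsilon,\qquad
 \varepsilon q_k^{-1}(R+o(1))\leq\varepsilon,\qquad
 R:=(\eta_0^\top\xi_0')(\eta_0'^\top\xi_0).
\]
One of $q_k$ and $q_k^{-1}$ is at least $1$, and one is at most $1$. Hence $\varepsilon(1-R)\geq0$.

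Let $u,v$ be the slopes of $E_1,E_2$, which are almost surely finite, and let $p=1/(v-u)$. Then
\[
 1-R=(u-u')(v-v')pp'=(u-u')(p'-p)+(u-u')^2pp' .
\]
By continuity, $\varepsilon(1-R)\geq0$ for any two points with finite slopes in the support of $\nu$. Among such points with $|p|\leq K$, this gives
\[
 (u-u')\bigl[(\varepsilon p-K^2u)-(\varepsilon p'-K^2u')\bigr]\leq0 .
\]
A monotone subset of the plane is a graph outside countably many abscissae. Let $K\to\infty$ through the integers and use (ii). It follows that $p$, and hence $v$, is almost surely a Borel function of $u$. The expression $(u-u')(v-v')pp'$ is unchanged when the two lines are interchanged, so $u$ is likewise a function of $v$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rational}}
\label{app:rational}

Since $\mc X=-\mc X$, adding the matrices $-A_i$ changes neither the iterates nor $\rho$. The enlarged family cannot satisfy case (c) of Lemma~\ref{lem:cases}. It suffices to prove $\log V_k=O(k^\theta)$ for this family, and we may assume case (b).

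Put $B_w=\rho^{-|w|}A_w$. These matrices are uniformly bounded, and $|\det B_w|\leq a^{|w|}$ for some $a<1$. Let $D$ be a common denominator of the entries of the $A_i$, and put $K=D\rho\geq1$. The entries of $B_w$ lie in $K^{-|w|}\Z$. Fix an integer $L$ with $a^LK^5<1$, and put $J=2L+3$. Let $k$ be large, and put $\delta=a^{Lk}$.

Write an active word of length $Jk$ as $w^-w_1w_2w_3w^+$, with $|w^\pm|=Lk$ and $|w_i|=k$. Let the unit vectors $(x,y)$ expose it. By (b), the norms of $B_{w^\pm}$ are bounded away from zero, so their second singular values are $O(\delta)$. Replacing these two matrices by their best rank-one approximations gives
\[
 y^\top B_{w^+}B_vB_{w^-}x=q\,\eta^\top B_v\xi+O(\delta)\qquad\text{for all }|v|=3k .
\]
Here $q$ does not depend on $v$, and by (b) it can be taken positive and bounded away from zero. The unit vectors $\xi,\eta$ depend only on $w^\pm$ and a sign.

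Group the active words by $w^-$, $w^+$, this sign, $\det A_{w_1}$, and $\det A_{w_3}$. There are at most $2(k+1)^{2s}V_k^{2L}$ groups. Within a group, every triple satisfies
\begin{equation}
\label{eq:tie}
 \eta^\top B_{w_3}B_{w_2}B_{w_1}\xi=M+O(\delta),\qquad
 M:=\max_{|v|=3k}\eta^\top B_v\xi\geq c .
\end{equation}

We claim that no group contains a product $W_1\times W_2\times W_3$ of three-element sets. Suppose that one does. Let $x_i=B_w\xi$ for the three words $w\in W_1$, and let $y_l=B_w^\top\eta$ for the three words $w\in W_3$. Let $\Delta$ be the difference of the matrices $B_w$ of two words in $W_2$. Then $\|\Delta\|\geq K^{-k}$, and \eqref{eq:tie} gives $y_l^\top\Delta x_i=O(\delta)$. Multiplying $[y_l\ y_{l'}]^\top\Delta\,[x_i\ x_{i'}]$ by the two adjugate matrices yields
\[
 \det(x_i,x_{i'})\det(y_l,y_{l'})=O(\delta K^k).
\]
Put $\delta_1=(\delta K^k)^{1/2}$. Either all $\det(x_i,x_{i'})$ or all $\det(y_l,y_{l'})$ are $O(\delta_1)$. By transposition, it suffices to treat the first case.

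By \eqref{eq:tie}, some bounded vector $f$ satisfies $f^\top x_i=M+O(\delta)$ for all $i$. The identity
\[
 \|(f^\top x_{i'})x_i-(f^\top x_i)x_{i'}\|=\|f\|\,|\det(x_i,x_{i'})|
\]
then gives $x_i-x_{i'}=O(\delta_1)$. Let $B,B',B''$ be the matrices of the words in $W_1$, and stack $B-B''$ on top of $B'-B''$. The resulting $4\times2$ matrix is bounded and sends $\xi$ to a vector of norm $O(\delta_1)$. Its $2\times2$ minors are therefore $O(\delta_1)$. They lie in $K^{-2k}\Z$, and $\delta_1K^{2k}=(a^LK^5)^{k/2}\to0$, so they vanish for large $k$. Thus $B,B',B''$ agree on a nonzero vector and have the same determinant. This contradicts Lemma~\ref{lem:active}(iii) and proves the claim.

By a theorem of Erd\H{o}s \cite{Erdos}, a $3$-uniform hypergraph on $N$ vertices that contains no complete tripartite subhypergraph with parts of size three has $O(N^{3-1/9})$ edges. Each group is such a hypergraph on three disjoint copies of the set of active words of length $k$. Consequently, for all $k$ at least some $k_1$,
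\[
 \log V_{Jk}\leq\bigl(J-\tfrac19\bigr)\log V_k+O(\log k).
\]
Iteration gives $\log V_{J^ik_1}=O((J-1/9)^i)$. Expanding $\lfloor k/k_1\rfloor$ in base $J$ and using submultiplicativity, we obtain $\log V_k=O(k^\theta)$ with $\theta=\log(J-1/9)/\log J<1$. \hfill$\square$

\end{document}
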